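# The Multiplier Method for Nondifferentiable Problems at Degenerate Kinks: A Sharp Lower Bound and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier method for costs that depend nonlinearly on kinks $\max\{0,f_i(x)\}$ is considered. Papavassilopoulos proved linear convergence at regular solutions under second-order conditions which include a positive derivative of the cost with respect to each active kink. We allow these derivatives to vanish. At a regular solution with quadratic growth, the error of one minimization is still $O(1/c)$, where $c$ is the penalty parameter. An example shows that no choice of multipliers, and no smoothing of the kinks with curvature at most $c$, improves this order. We then construct a single regular problem with quadratic growth on which convergence of the first-order method, run exactly from a given rational multiplier with any fixed $c$, is undecidable. Every subproblem in these runs has exactly one local minimum.

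**Key Words.** Nondifferentiable optimization, multiplier methods, smoothing, lower bounds, undecidability.

## 1. Introduction

This paper concerns the limits of the convergence theory of Ref. 1 for the problem

$$\text{(NPS)}\qquad \text{minimize } \varphi(x)=g[x,\gamma[f_1(x)],\dots,\gamma[f_k(x)]],\qquad x\in R^n,$$

where $\gamma[t]=\max\{0,t\}$ and $g,f_i$ are smooth. The method was introduced by Bertsekas (Refs. 2–3) and was also studied by Poljak (Ref. 4). It replaces each kink by a smooth function, which depends on a multiplier $y_i$ and a penalty parameter $c$. It minimizes the resulting cost and then updates $y$.

Theorem 4.2 of Ref. 1 gives, for bounded $y$ and large $c$,

$$\|x(y,c)-x^*\|\le N\|y-y^*\|/c,\qquad \|\tilde y-y^*\|\le N\|y-y^*\|/c. \tag{1}$$

Here, $x(y,c)$ minimizes the smoothed cost near the solution $x^*$, and $\tilde y$ is the updated multiplier. The factor $\|y-y^*\|$ is the advantage over a penalty method.

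Three hypotheses of that theorem are familiar from nonlinear programming: regularity, strict complementarity, and a second-order condition. The fourth arises because the kinks lie inside $g$. It requires the partial derivative $\nabla_i g$ with respect to every active kink to be positive. At a regular local minimum, $\nabla_i g\ge0$ is necessary (Ref. 1, Theorem 2.2). So the only case left out is $\nabla_i g=0$, and we call such a kink *degenerate*.

Later work suggests that this case should be harmless. The ordinary multiplier method converges locally and linearly under second-order sufficiency alone (Ref. 5). The same is true for composite problems whose outer function is convex and piecewise linear-quadratic (Ref. 6). We show that (NPS) behaves quite differently.

(i) Under regularity and quadratic growth, the first estimate in (1) survives without the factor $\|y-y^*\|$ (Theorem 3.1).

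(ii) Nothing better holds in general, for any multiplier update, including the Newton update of Ref. 1, or for any other smoothing of the kinks with curvature at most $c$ (Theorem 3.2).

(iii) With degenerate kinks, the first-order update can run an arbitrary counter machine, whatever the penalty parameters are. It reaches $x^*$ if and only if the machine halts (Theorems 4.1 and 5.1). The choice of a local minimum plays no role, since each subproblem has only one.

Estimates of type (i) are known for regularizations of complementarity constraints (Ref. 7). Bounds for smoothing such as those of Ref. 8 concern the uniform approximation error. The bound (ii) concerns the location of the minima, which is what multipliers are meant to correct.

As for (iii), cycles are known for nonconvex alternating-direction methods (see, e.g., Ref. 9). PSPACE-hardness is known for the simplex method and for online gradient descent (Refs. 10–11), and Turing completeness for learning dynamics in games (Ref. 12). The idea of computing with saturated recursions comes from Refs. 13–14. Our contribution is to make the multiplier iteration carry out such a recursion for all $c$ at once, and hence arbitrarily near a strict minimum. We know of no earlier undecidability result for a multiplier method.

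Section 2 states the problem. Section 3 proves (i) and (ii). Section 4 contains the main construction, and Section 5 derives (iii) from it.

**Notation.** Norms are Euclidean unless indicated. We write

$$\operatorname{sat}(t)=\min\{1,\max\{0,t\}\},\qquad H(t)=\int_0^t\operatorname{sat}(\xi)\,d\xi .$$

Squares and sat act on vectors componentwise, and $\mathbf 1=(1,\dots,1)^T$. The letter $C$ denotes positive constants, which may change from line to line.

## 2. Problem Statement, Homogeneous Problems

**2.1. Algorithm and Hypotheses.** The smoothed kink of Refs. 1–2 is

$$p_c(t,y)=\max_{0\le \lambda\le1}\{\lambda t-(\lambda-y)^2/2c\}. \tag{2}$$

Its derivative in $t$ is $\operatorname{sat}(y+ct)$, which is also the maximizing $\lambda$. For $y\in[0,1]$, we have $p_c(t,y)=[H(y+ct)-H(y)]/c$ and

$$0\le\gamma[t]-p_c(t,y)\le 1/2c,\qquad 0\le t\,\nabla_tp_c(t,y)-p_c(t,y)\le1/2c. \tag{3}$$

Let

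$$F(x,y,c)=g[x,p_c(f_1(x),y_1),\dots,p_c(f_k(x),y_k)].$$

At step $s=0,1,\dots$, Algorithm (AS) of Ref. 1 finds a local minimum $x^s$ of $F(\cdot,y^s,c^s)$ and sets

$$y_i^{s+1}=\operatorname{sat}(y_i^s+c^sf_i(x^s)). \tag{4}$$

Let $I=\{i\mid f_i(x^*)=0\}$. The point $x^*$ is *regular* if the gradients $\nabla f_i(x^*)$, $i\in I$, are linearly independent. By Theorem 2.2 of Ref. 1, a regular local minimum has a multiplier $y^*\in[0,1]^k$ with

$$\nabla_xg+\sum_i y_i^*\nabla_ig\,\nabla f_i=0,\qquad y_i^*f_i(x^*)=\gamma[f_i(x^*)],\qquad \nabla_ig\ge0\quad(i\in I). \tag{5}$$

Besides smoothness, the hypotheses for (1) are the following.

- (H1) $x^*$ is regular.
- (H2) $0<y_i^*<1$ for $i\in I$.
- (H3) The matrix $\Xi(x^*,y^*)$ of Ref. 1, Eq. (23), is positive definite on the subspace orthogonal to the $\nabla f_i(x^*)$, $i\in I$.
- (H4) $\nabla_ig>0$ for $i\in I$.

We need $\Xi$ only when the $f_i$ are linear and $x^*=0$. It is then the Hessian at $0$ of $x\mapsto g[x,y_1^*f_1(x),\dots,y_k^*f_k(x)]$.

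**2.2. Homogeneous Problems.** Our examples belong to the following class.

**Definition 2.1.** Problem (NPS) is *homogeneous* if $g$ is a quadratic form, $f_1,\dots,f_k$ are distinct coordinates of $x$, and $\varphi(x)>0$ for $x\ne0$.

Such a problem has $x^*=0$ as its only local minimum, and $\varphi$ grows quadratically. Every $y^*\in(0,1)^k$ satisfies (5) and (H1)–(H3), because $\varphi$ is a positive-definite quadratic form on the subspace in (H3). Only (H4) fails. Moreover,

$$F(x,y,c)=c^{-2}F(cx,y,1). \tag{6}$$

By (4) and (6), the possible sequences $(c^sx^s,y^s)$ do not depend on the penalty parameters.

A remark after Theorem 2.4 of Ref. 1 proposes allowing $\nabla_ig=0$ and enlarging the subspace in (H3). For a homogeneous problem, the enlarged subspace is $R^n$. The problems of Section 4 satisfy this stronger condition as well.

## 3. Accuracy of the Smoothed Problems

**3.1. Upper Bound.** We first determine what remains of (1) without (H2) and (H4).

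**Theorem 3.1.** Let $g,f_i\in C^2$. Let $x^*$ be regular, and let $\varphi(x)\ge\varphi(x^*)+\kappa\|x-x^*\|^2$ near $x^*$, with $\kappa>0$. Then, there are $\epsilon,c^*,N>0$ such that, for $y\in[0,1]^k$ and $c\ge c^*$, every point $x$ minimizing $F(\cdot,y,c)$ over the ball $\|x-x^*\|\le\epsilon$ satisfies $\|x-x^*\|\le N/c$.

**Proof.** Let $z_i^*=\gamma[f_i(x^*)]$ and $w_i=\nabla_ig(x^*,z^*)$. Define

$$\Pi(x,z)=g(x,z)-\varphi(x^*)+\sum_iw_i(y_i^*f_i(x)-z_i).$$

By (5), $\Pi$ and its gradient vanish at $(x^*,z^*)$. Let $p(x)$ have components $p_c(f_i(x),y_i)$, and put

$$b_i(t)=p_c(t,y_i)-y_i^*t+(y_i^*-y_i)^2/2c .$$

By (2), $b_i(t)\ge0$, with equality when $\operatorname{sat}(y_i+ct)=y_i^*$. Hence, $b_i(f_i(x))=0$ for $i\notin I$, $x$ near $x^*$, and $c$ large. Up to a term independent of $x$, the function $F$ therefore equals

$$\Pi(x,p(x))+\sum_{i\in I}w_ib_i(f_i(x)). \tag{7}$$

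By regularity, some point within $C/c$ of $x^*$ has $f_i=(y_i^*-y_i)/c$ for all $i\in I$. There, (7) is at most $C/c^2$. The same bound thus holds at a minimizing point $x$. In particular, $\Pi(x,p(x))\le C/c^2$.

Put $e=\|x-x^*\|$, $d=e^2+1/c$, and

$$\delta(x)=\sum_{i\in I}w_i\big(\gamma[f_i(x)]-y_i^*f_i(x)\big).$$

Since $\Pi(x,p(x))\ge-C(e+1/c)^2$, the bound on (7) and (3) give $\delta(x)\le Cd$. Each nonzero term of $\delta(x)$ is at least $|f_i(x)|/C$. By regularity, we can make the corresponding $f_i$ zero and keep the other $f_i$, $i\in I$, unchanged, by moving to a point $\hat x$ with $\|\hat x-x\|\le Cd$. Then, $\delta(\hat x)=0$, and

$$\kappa\|\hat x-x^*\|^2\le\varphi(\hat x)-\varphi(x^*)=\Pi(\hat x,\gamma[f(\hat x)])\le\Pi(x,p(x))+C(e+d)d .$$

It follows that $e^2\le C(e+d)d$, and so $e\le C(e^2+1/c)$. The constants are valid on a fixed neighborhood of $x^*$. Taking $\epsilon$ small proves the result. □

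**3.2. Lower Bound.** Take $n=3$, $k=2$, $f_i(x)=x_i$, and

$$g(x,z)=(x_3-a)^2+2a^2-x_1^2-x_2^2,\qquad a=(2z_1-x_1)+(2z_2-x_2). \tag{8}$$

If $z_i\ge\gamma[x_i]$, then $a\ge|x_1|+|x_2|$, so that $g\ge(x_3-a)^2+a^2$. Thus, $g$ is positive at every nonzero point of this cone, and the problem is homogeneous.

It also follows that the smooth program of minimizing $g$ subject to $z_i\ge0$, $z_i\ge x_i$ has the same solution and satisfies second-order sufficiency. The ordinary multiplier method for that program is therefore covered by Ref. 5.

**Theorem 3.2.** Let $p_1,p_2:R\to R$ be any differentiable functions whose derivatives have Lipschitz constant $c>0$. With $g$ as in (8), every local minimum of $g[x,p_1(x_1),p_2(x_2)]$ satisfies $\|x-x^*\|\ge1/(4c)$.

**Proof.** After the substitution, $a$ is a function of $\xi=(x_1,x_2)$ whose gradient has Lipschitz constant $2c$. At a local minimum, $x_3=a(\xi)$, and $\xi$ locally minimizes $2a(\xi)^2-\|\xi\|^2$.

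Choose a unit vector $v\in R^2$ orthogonal to $\nabla a(\xi)$. Then, $|a(\xi\pm tv)-a(\xi)|\le ct^2$. Averaging the changes of the cost at the two points $\xi\pm tv$ gives

$$0\le4c|a(\xi)|t^2-t^2+O(t^4).$$

Hence, $|x_3|=|a(\xi)|\ge1/(4c)$. □

The theorem applies to $p_i=p_c(\cdot,y_i)$ for all real $y_i$. So, from every initial multiplier and under every update rule, $\|x^s-x^*\|\ge1/(4c^s)$ for all $s$. The order in Theorem 3.1 cannot be improved, and convergence on this problem requires $c^s\to\infty$.

## 4. Simulation by the Multiplier Iteration

**4.1. Statement.** Given a rational $\ell\times\ell$ matrix $B$ and a rational vector $b\in R^\ell$, consider the recursion

$$\eta^{s+1}=\operatorname{sat}\big(B(\eta^s)^2+b\big),\qquad \eta^0\in[0,1]^\ell. \tag{9}$$

We say that an orbit has *stopping time* $T$ if $\eta_1^s=0$ for all $s<T$ and either $T=\infty$, or $T$ is odd and $\eta_1^T=\eta_1^{T+1}=1$.

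**Theorem 4.1.** For every $B,b$, there is a homogeneous problem with rational coefficients, $k\le4\ell+22$, and $n=k+2\ell$, which has the following properties.

(a) $\Xi(0,y^*)$ is positive definite on $R^n$ for some $y^*\in(0,1)^k$.

(b) Let an orbit of (9) have stopping time $T$. Start (AS) at the vector $y^0$ made of $\eta^0$ and fixed entries from $\{0,1/2\}$ specified in Section 4.3, and use any positive $c^s$. Then, each $F(\cdot,y^s,c^s)$ has exactly one local minimum $x^s$. It is global, and

$$|x_1^s|=2/c^s\quad(s\le T),\qquad x^s=0\quad(s>T).$$

For $s\le T+1$, the vector $\eta^s$ is the sum of two fixed subvectors of $y^s$.

The problem consists of an oscillator, two banks of kinks which alternately store $\eta^s$, and two brakes which can stop the oscillator. We first describe it as a circuit with nested kinks. The nesting is removed in Section 4.5.

By (6), we may take $c=1$. Write $p=p_1$, and note that

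$$p(0,y)=0,\qquad p(t,0)=H(t),\qquad p(t,1)=t+H(-t).$$

An input $t\le-1$ gives the output $-y^2/2$ and resets the multiplier to $0$. This is how a stored number is read.

In the definitions below, each occurrence of $\langle t\rangle$ introduces a kink with input $t$ and its own multiplier. For a vector $t$, it introduces one kink per component. Until Section 4.5, a kink with multiplier $y_i$ is evaluated as $p(t,y_i)$.

**4.2. Oscillator.** Define

$$a_j=2\langle x_j\rangle-x_j\quad(j=1,2),\qquad G=(a_1+a_2)^2+a_1^2-x_1^2-x_2^2/2. \tag{10}$$

At step $s$, the first multiplier will be $0$ for even $s$ and $1$ for odd $s$. The second will be $1/2$. With $\tau=(-1)^sx_1$, we then have

$$a_1=\begin{cases}-\tau,&\tau\le0,\\ \tau^2-\tau,&0\le\tau\le1,\\ \tau-1,&\tau\ge1,\end{cases}\qquad a_2=\begin{cases}x_2^2,&|x_2|\le1/2,\\ |x_2|-1/4,&|x_2|\ge1/2.\end{cases}$$

We regard $G$ as a function of $(\tau,x_2)$, with partial derivatives $\partial_\tau G$ and $\partial_2G$.

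**Lemma 4.1.** (a) The stationary points of $G$ are $(0,0)$, $(\tau_0,0)$, and $(2,0)$, where $\tau_0=(3-\sqrt5)/4$. At the first two, a small change of $x_2$ strictly decreases $G$.

(b) We have $x_2\partial_2G\ge-2x_2^2$. If $|x_2|\ge3$ or $\tau\ge3/2$, then $x_2\partial_2G\ge x_2^2/2$.

(c) We have $\tau\partial_\tau G(\tau,0)\ge-3\tau^2$. If $\tau\le0.04$ or $\tau\ge3$, then $\tau\partial_\tau G(\tau,0)\ge\tau^2/2$. Also, $|\partial_\tau G(\tau,x_2)-\partial_\tau G(\tau,0)|\le2|x_2|$.

**Proof.** Let $P=a_1+a_2$. Differentiation gives

$$x_2\partial_2G=\begin{cases}x_2^2(4P-1),&|x_2|\le1/2,\\ |x_2|(|x_2|+2a_1-1/2),&|x_2|\ge1/2,\end{cases} \tag{11}$$

$$\partial_\tau G(\tau,0)=\begin{cases}2\tau,&\tau\le0,\\ 2\tau(1-6\tau+4\tau^2),&0\le\tau\le1,\\ 2\tau-4,&\tau\ge1.\end{cases} \tag{12}$$

Since $a_1\ge-1/4$ always, and $a_1\ge1/2$ for $\tau\ge3/2$, (11) yields (b). The first two claims of (c) follow from (12). The difference in the third claim is $2a_1'a_2$, where $|a_1'|\le1$ and $|a_2|\le|x_2|$.

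Suppose that a stationary point has $x_2\ne0$. By (11), either $P=1/4$, or $P=|x_2|/2$ with $1/2\le|x_2|\le1$. So $0<P\le1/2$. Consider

$$\partial_\tau G/2=Pa_1'+a_1a_1'-\tau .$$

For $\tau\le0$, it equals $-P$. For $0<\tau\le1/2$, we have $a_1'\le0$ and $a_1a_1'<\tau$. For $1/2\le\tau\le1$, we have $a_1a_1'\le0$ and $Pa_1'<\tau$. For $\tau\ge1$, it equals $P-1$. It is negative in every case, which is a contradiction.

Thus, $x_2=0$, and (12) gives the three points. At the first two, $a_1\le0$, and for small $x_2\neq0$,

$$G(\tau,x_2)-G(\tau,0)=(2a_1-1/2)x_2^2+x_2^4<0. \qquad\square$$

**4.3. Circuit.** The variables are $v=(x_1,x_2,u)$, where $u=(u_+,u_-)\in R^{2\ell}$. Put $L=\|B\|_\infty+\|b\|_\infty$. The integers $\Lambda\ge100$ and $M\ge1$ will be chosen later.

*Clock.* For $0<\alpha<\beta\le2$, let

$$q_\beta=\beta^2\langle x_1/\beta\rangle,\qquad e_{\alpha,\beta}=4(\beta-\alpha)^{-2}\big(2q_{(\alpha+\beta)/2}-q_\alpha-q_\beta\big).$$

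We use

$$e_0=e_{0.01,\,0.02},\qquad e_1=e_{0.02,\,0.04},\qquad e_2=e_{1.5,\,2},$$

$$\nu_-=-\langle\Lambda x_1\rangle,\qquad \nu_+=\Lambda x_1+\nu_- .$$

*Banks.* For each sign, let

$$t_\pm=u_\pm+e_0(b-\mathbf 1/2)+\nu_\pm\mathbf 1,\qquad o_\pm=\langle t_\pm\rangle-\langle t_\pm-Le_0\mathbf 1\rangle,\qquad \rho_\pm=u_\pm+2Bo_\mp .$$

The kinks $\langle t_\pm\rangle$ are the *main* kinks of the bank.

*Gates and brakes.* Let $\omega_1=-8o_{-,1}-2e_0$ and $\omega_2=-8o_{+,1}-2e_0$. For $j=1,2$, define the gate $\sigma_j$ and the brake $h_j$ by

$$\sigma_j=\big(\langle\omega_j+e_j\rangle-\langle\omega_j\rangle\big)/4,\qquad h_j=\langle x_j/12+\sigma_j\rangle-\langle x_j/12\rangle-\langle\sigma_j\rangle .$$

With $\rho=(\rho_+,\rho_-)$, $h=(h_1,h_2)$, and $K=2\cdot48^2$, the cost of the circuit is

$$F_0(v)=G+K\|h\|^2+M\|\rho\|^2. \tag{13}$$

There are at most $4\ell+22$ kinks. The input of each is a linear form in $v$ and the outputs of earlier kinks.

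For $s\le T+1$, we say that the multipliers are *in state $s$* if the following conditions hold.

- (S1) The kink in $a_1$ and all clock kinks have multiplier $0$ for even $s$ and $1$ for odd $s$. The kink in $a_2$ has multiplier $1/2$.
- (S2) The main kinks of the *read bank* have multipliers $\eta^s$. This is bank $-$ for even $s$ and bank $+$ for odd $s$. The other bank is the *written bank*. All remaining bank multipliers are $0$.
- (S3) The two kinks of each gate have equal multipliers. These are $0$ for $s=0$.
- (S4) The multipliers of $h_1$ are $(\frac12,\frac12,\frac12)$ for even $s$ and $(\frac23,\frac23,\frac12)$ for odd $s$. Those of $h_2$ are $(\frac12,\frac12,\frac12)$ for $s\le T$ and $(\frac34,\frac12,\frac34)$ for $s=T+1$.

State $0$ defines $y^0$.

By (S1), $q_\beta=\beta^2H(\tau/\beta)$ for even $s$. For odd $s$, there is an additional term $\beta x_1$, which cancels in $e_{\alpha,\beta}$. So $e_{\alpha,\beta}$ is the same $C^1$ function of $\tau$ in both cases. It vanishes for $\tau\le0$. Its second derivative is $4(\beta-\alpha)^{-2}$ on the first half of $(\alpha,\beta)$, the negative of this on the second half, and zero elsewhere. Therefore,

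$$e_{\alpha,\beta}\text{ is nondecreasing},\qquad e_{\alpha,\beta}=0\quad(\tau\le\alpha),\qquad e_{\alpha,\beta}=1\quad(\tau\ge\beta). \tag{14}$$

Similarly, $\nu=\Lambda\tau-H(\Lambda\tau)$ for the written bank, and $\nu=-H(\Lambda\tau)$ for the read bank. For $\tau\ge0.01$, these values are $1/2$ and $1/2-\Lambda\tau$.

**4.4. Estimates for the Circuit.** The constants in this subsection do not depend on the orbit or on $s$.

**Lemma 4.2.** If $\Lambda$ is large enough, the following statements hold in every state $s\le T+1$.

(a) $\|\rho\|\le C\,\big\|\nabla_u\|\rho\|^2\big\|$ for all $v$.

(b) If $\tau\ge0.02$ and $\|\rho\|\le1$, all inputs of the read bank are at most $-1$, and its output $o$ is $-(\eta^s)^2/2$.

(c) For $\tau=2$, the equation $\rho=0$ has exactly one solution $u$. At this solution, the written bank has $t=B(\eta^s)^2+b$. For $\tau=0$, the only solution is $u=0$.

**Proof.** By the symmetry of the banks, take $s$ even, so that bank $+$ is written. In this proof, $C$ depends only on $B,b$. By (3) and (14), every component of $o_\pm$ is at most $L+1$ in absolute value. Thus, $\|u-\rho\|\le C$. For $\tau\ge0.01$, it follows that

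$$\|t_+-\rho_+\|\le C,\qquad t_{-,j}\le\rho_{-,j}+C-\Lambda/100. \tag{15}$$

This proves (b) for large $\Lambda$.

Let $D_\pm=\partial o_\pm/\partial u_\pm$. These are diagonal matrices with entries in $[-1,1]$. The vector $d=\frac12\nabla_u\|\rho\|^2$ has components

$$d_+=\rho_++2D_+B^T\rho_-,\qquad d_-=\rho_-+2D_-B^T\rho_+. \tag{16}$$

If $D_+=0$ or $D_-=0$, this system is triangular, and (a) follows. This covers $\tau\le0.01$, where $e_0=0$ and $o_+$ vanishes for all $u$.

Now let $\tau>0.01$ and $D_-\neq0$. If $(D_+)_{jj}\ne0$, then $0<t_{+,j}<L+1$, so $|\rho_{+,j}|\le C$ by (15). Otherwise, $\rho_{+,j}=d_{+,j}$. Using the second equation of (16), we obtain

$$\|\rho\|\le C(1+\|d\|).$$

Since $D_-\ne0$, some $t_{-,j}$ exceeds $-1$. So $\|\rho\|\ge\Lambda/100-C$. For large $\Lambda$, these two bounds force $\|d\|\ge1$, and (a) follows again.

If $\tau=2$ and $\rho=0$, then (b) gives $u_+=B(\eta^s)^2$. This determines $t_+=B(\eta^s)^2+b$, then $o_+$, and then $u_-=-2Bo_+$. Conversely, these values satisfy $\|u_-\|\le C$. Hence, $t_-\le-\mathbf 1$ and $\rho=0$.

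If $\tau=0$, then $o_+=0$. The equation $\rho=0$ gives in turn $u_-=0$, $t_-=0$, $o_-=0$, and $u_+=0$. □

Fix such a $\Lambda$. To describe the brakes, define, for $0\le\zeta\le1/4$,

$$\mu(\xi,\zeta)=\int_0^{\xi/12}\big[\operatorname{sat}(\tfrac12+\zeta+t)-\operatorname{sat}(\tfrac12+t)\big]\,dt .$$

This function is nondecreasing in $\xi$, and also in $\zeta$ when $\xi\ge0$. It satisfies $|\mu|\le|\xi|$ and $\mu(\xi,0)=0$. For $|\xi|\le3$, it equals $\xi\zeta/12$.

**Lemma 4.3.** In state $s$, on the set $\|\rho\|<1$, we have $\sigma_2=e_2/4$ if $s=T$, and $\sigma_1=e_1/4$ if $s=T+1$. In all other cases, $\sigma_j=0$. On this set,

$$h=\begin{cases}(0,\ 0),&s<T,\\ \big(0,\ \mu(x_2,e_2/4)\big),&s=T,\\ \big(\mu(x_1,e_1/4),\ \mu(x_2,1/4)\big),&s=T+1.\end{cases} \tag{17}$$

**Proof.** If $\tau\le0.02$, then $e_1=e_2=0$, and $\sigma_j=0$ by (S3).

Let $\tau\ge0.02$, so that $e_0=1$. The written bank has $o\ge0$, because $H$ is nondecreasing. The gate that it feeds therefore has $\omega\le-2$. By Lemma 4.2(b), the other gate has $\omega=4(\eta_1^s)^2-2$. Thus, $\omega_2=2$ for $s=T$, $\omega_1=2$ for $s=T+1$, and $\omega_j\le-2$ otherwise.

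When $\omega_j\le-2$, both inputs of the gate are at most $-1$, so $\sigma_j=0$. When $\omega_j=2$, both lie where $p$ has slope $1$, so $\sigma_j=e_j/4$. Substituting these values and (S4) in $h_j$ gives (17). □

**Lemma 4.4.** If $M$ is large enough, then, in every state $s\le T+1$ and for all $v$,

$$\|h\|+\|\rho\|\le C\|\nabla F_0(v)\|. \tag{18}$$

**Proof.** By (S3) and (14), $0\le\sigma_j\le1/4$ everywhere. Hence, $|h_j|\le1$ by (3). The derivative $\nabla_uh$ is bounded independently of $M$, and by (17) it vanishes where $\|\rho\|<1$. Lemma 4.2(a) then gives, for large $M$,

$$\|\nabla_uF_0\|\ge\|\rho\|\qquad\text{for all }v. \tag{19}$$

Fix such an $M$. If $\|\rho\|\ge1$, (18) follows, since $h$ is bounded.

Let $\|\rho\|<1$. Define $\tilde G(\tau,x_2)=G+K\|h\|^2$ on all of $R^2$, with $h$ given by (17). Since $\rho$ has bounded derivatives, (19) implies

$$\|\nabla\tilde G\|\le\|\nabla F_0\|+C\|\rho\|\le C\|\nabla F_0\|.$$

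It remains to show that $\|h\|\le C\|\nabla\tilde G\|$. For $s<T$, this is trivial.

For $s=T$, $h\ne0$ requires $\tau>3/2$. The brake contributes a nonnegative amount to $x_2\partial_2\tilde G$. By Lemma 4.1(b), $\|h\|\le|x_2|\le2|\partial_2\tilde G|$.

For $s=T+1$, we have $\tau=x_1$. The term $Kh_2^2$ contributes $4x_2^2$ to $x_2\partial_2\tilde G$ when $|x_2|\le3$, and a nonnegative amount otherwise. The term $Kh_1^2$ contributes $4\tau^2$ to $\tau\partial_\tau\tilde G$ when $0.04\le\tau\le3$, and a nonnegative amount otherwise. Lemma 4.1(b)–(c) yields

$$|x_2|\le2|\partial_2\tilde G|,\qquad |\tau|\le2|\partial_\tau\tilde G(\tau,0)|\le2|\partial_\tau\tilde G(\tau,x_2)|+4|x_2|.$$

Since $\|h\|\le|\tau|+|x_2|$, the result follows. □

**4.5. Proof of Theorem 4.1.** The proof has four steps.

*Step 1. Definition of the problem.* Number the kinks in the order of their definition, with those of (10) first. Denote their outputs by $z_1,\dots,z_k$. For $i\ge3$, the input of kink $i$ is a linear form $l_i(v,z_1,\dots,z_{i-1})$. Introduce a new variable $\theta_i$ for each $i\ge3$. Set $x=(v,\theta)$, $f_1=x_1$, $f_2=x_2$, $f_i=\theta_i$, and

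$$g(x,z)=G+K\|h\|^2+M\|\rho\|^2+M'\|r\|^2,\qquad r_i=\theta_i-l_i(v,z). \tag{20}$$

Here, $a_j,h,\rho$ are read as linear forms in $(v,z)$, and $M'\ge1$ is an integer. So $g$ is a quadratic form with rational coefficients.

We use $(v,r)$ as coordinates. In these coordinates, kink $i$ receives the input $l_i+r_i$. The change from $(v,\theta)$ is triangular. It is a $C^1$ diffeomorphism when the kinks are smoothed, and a positively homogeneous homeomorphism when they are evaluated exactly.

With exact kinks, $G=x_1^2+2|x_1x_2|+x_2^2/2$. So $\varphi\ge0$, and $\varphi=0$ forces $x_1=x_2=0$, $r=0$, and $\rho=0$. Then, $e_0=0$, $o_\pm=0$, and $u=0$. Hence, the problem is homogeneous. Since $\varphi$ is nondecreasing in $M'$, we have $\varphi\ge\kappa\|(v,r)\|^2$ with $\kappa>0$ independent of $M'$.

*Step 2. Proof of (a).* Take $y_i^*=3/4$ for the first kink of each brake, and $y_i^*=1/2$ otherwise. Replace each kink by multiplication by $y_i^*$. For $r=0$, this gives

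$$a_j=0,\qquad e_0=e_1=e_2=0,\qquad o_\pm=0,\qquad \sigma_j=0,\qquad h_j=x_j/48,\qquad \rho=u .$$

On the subspace $r=0$, the form (20) is therefore $x_1^2+\frac32x_2^2+M\|u\|^2$, which is positive definite. For large $M'$, it is positive definite on $R^n$.

*Step 3. Stationary points.* From now on, constants are independent of $M'$ and of $y\in[0,1]^k$. Write $\xi=(v,r)$. Let $w(\xi)$ be the input or the output of a smoothed kink, and let $\bar w(\xi)$ be the same quantity computed with exact kinks. Induction along the circuit, using (3), shows that $\nabla w$ is bounded and Lipschitz continuous, and that

$$|w-\bar w|\le C,\qquad |\xi^T\nabla w-w|\le C .$$

The function $F-M'\|r\|^2$ is a fixed quadratic form in $v$ and the kink outputs. Consequently,

$$F\ge\kappa\|\xi\|^2-C(1+\|\xi\|),\qquad \xi^T\nabla F\ge2\kappa\|\xi\|^2-C(1+\|\xi\|).$$

So $F$ has a global minimum, and all its stationary points lie in a fixed ball.

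Let $y$ be in state $s$, and let $(v,r)$ be stationary. Let $E$ be the value of $\|h\|+\|\rho\|$ at $(v,0)$. Since $G$ does not depend on $r$, stationarity in $r$ gives

$$M'\|r\|\le C(E+\|r\|).$$

Since $F(v,0)=F_0(v)$, Lemma 4.4 and stationarity in $v$ give

$$E\le C\|\nabla_vF(v,0)-\nabla_vF(v,r)\|\le C\|r\|.$$

For large $M'$, these two inequalities force $r=0$ and $E=0$. Thus, every stationary point satisfies

$$r=0,\qquad \rho=0,\qquad h=0,\qquad \nabla G=0. \tag{21}$$

*Step 4. The iteration.* Suppose that $y^s$ is in state $s\le T$. By (21) and Lemma 4.1(a), a local minimum has $x_2=0$ and $\tau\in\{0,\tau_0,2\}$.

In the first two cases, change $x_2$ slightly, keeping $x_1,u$ fixed and $r=0$. Then, $\rho$ remains zero, since it does not involve $x_2$. Also, $h$ remains zero by (17), since $e_2=0$. But $G$ decreases, so these points are not local minima.

Hence, $\tau=2$, and Lemma 4.2(c) determines $u$. A global minimum exists, so it is this point, and there is no other local minimum.

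Since $r=0$, the update (4) uses the inputs of the circuit. We check the four conditions for state $s+1$.

- The kink in $a_1$ and the clock kinks receive inputs of sign $(-1)^s$ and absolute value at least $1$. Also, $x_2=0$. This gives (S1).
- The read bank is reset to $0$ by Lemma 4.2(b). The main kinks of the written bank become $\operatorname{sat}(B(\eta^s)^2+b)=\eta^{s+1}$. Its other kinks have nonpositive inputs, by the choice of $L$. This gives (S2).
- By the proof of Lemma 4.3, the two multipliers of a gate both become $0$ or both become $1$. This gives (S3).
- We have $x_1/12=(-1)^s/6$, $x_2=0$, and $\sigma_1=0$. Also, $\sigma_2=0$ for $s<T$, and $\sigma_2=1/4$ for $s=T$. This gives (S4).

Finally, let $s=T+1$. By (17), $h_1\ne0$ at $\tau=\tau_0$ and at $\tau=2$. So (21) and Lemma 4.2(c) leave only $v=0$, $r=0$. Since $p(0,y_i)=0$, this is the point $x=0$. The update leaves $y$ unchanged, and all later steps give $x=0$ again. □

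## 5. Chaos and Undecidability

We now apply Theorem 4.1 to particular recursions. Suppose that a map $\Phi$ has, on an invariant set, the form

$$\Phi(\xi)=Q\,[\operatorname{sat}(A\xi+b)]^2, \tag{22}$$

with rational $Q,A,b$. Along an orbit $\xi^{s+1}=\Phi(\xi^s)$, the vectors $\eta^s=\operatorname{sat}(A\xi^s+b)$ then satisfy (9) with $B=AQ$.

Every rational quadratic map has the form (22) on $[0,1]^m$. Indeed, the functions $1$, $\xi_i$, $(1+\xi_i)/2$, and $(\xi_i+\xi_j)/2$ take values in $[0,1]$ there. Their squares span the polynomials of degree at most two.

**Corollary 5.1.** There are a homogeneous problem and indices $i,j$ with the following property. For every $\xi^0\in[0,1]$, there is a $y^0$ from which, for any positive $c^s$, each subproblem of (AS) has exactly one local minimum and

$$y_i^s+y_j^s=\xi^s,\qquad\text{where } \xi^{s+1}=4\xi^s(1-\xi^s).$$

**Proof.** Represent the logistic map in the form (22) with $\eta=(0,\ \xi,\ (1+\xi)/2,\ 1)$. Every orbit has stopping time $\infty$, and Theorem 4.1 applies. □

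The next theorem is our main result.

**Theorem 5.1.** There are a homogeneous problem with rational coefficients, satisfying Theorem 4.1(a), and a computable family of rational vectors $y^0\in[0,1]^k$ with the following properties. For each $y^0$ in the family and any positive $c^s$, each subproblem of (AS) has exactly one local minimum, and one of two alternatives holds:

(A) $x^s=x^*$ for all large $s$;

(B) $\|x^s-x^*\|\ge2/c^s$ for all $s$.

The alternative does not depend on $\{c^s\}$, and no algorithm determines it from $y^0$.

**Proof.** There is a fixed counter machine for which halting, from given initial counter values, is undecidable (Ref. 15). Each instruction increments a counter, decrements a counter, branches according to whether a counter is zero, does nothing, or halts.

We may assume that only positive counters are decremented, and that the single halting instruction repeats forever. By recording the parity of time in the instruction label and inserting an idle step where needed, we may also assume that it is first reached at an odd time, if at all.

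Encode the current instruction by indicator variables $\chi_i\in\{0,1\}$. Encode a counter value $n_j$ by $\zeta_j=2^{-n_j}$. Then, $\xi=(\chi,\zeta)$ lies in a unit cube. One step replaces $\zeta_j$ by $\zeta_j\sum_im_{ij}\chi_i$, where $m_{ij}\in\{1/2,1,2\}$. This is quadratic in $\xi$.

If instruction $i$ tests counter $j$, then

$$[\operatorname{sat}(\chi_i+2\zeta_j-2)]^2$$

equals $1$ when $\chi_i=1$ and $n_j=0$, and it equals $0$ otherwise. The next vector $\chi$ is linear in $\chi$ and these quantities.

So one step of the machine has the form (22). Let the first component of $A\xi+b$ be the indicator of the halting instruction. The stopping time of $\{\eta^s\}$ is then the halting time of the machine. By Theorem 4.1, (A) holds if the machine halts, and (B) holds if it does not. The problem depends only on the machine, and $y^0$ is computable from the initial counter values. □

Thus, for any bounded penalty sequence, it is undecidable whether $x^s\to x^*$. For $c^s\to\infty$, it is undecidable whether the error is $o(1/c^s)$, that is, whether the multipliers improve on the order in Theorem 3.1. In case (A), the number of steps has no computable bound in terms of the length of $y^0$, since such a bound would decide the alternative.

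## 6. Conclusions

The positivity hypothesis (H4) of Ref. 1 cannot be relaxed to the necessary condition $\nabla_ig\ge0$, even at a regular solution with quadratic growth. In that class, the worst-case error is exactly of order $1/c$, whichever multipliers in $[0,1]^k$ are used, and multipliers outside this set do not lower it. For the first-order update, no algorithm can recognize exactly the runs which do better. Since (NPS) is a special case of the constrained problem of Ref. 1, the negative results apply to that problem too.

The scope of the two constructions differs. Theorem 3.2 covers every initial multiplier and every update, but it keeps the outer function $g$ fixed, so it does not exclude methods which reformulate the problem. Theorem 5.1 concerns Algorithm (AS), exact minimization, and prescribed initial multipliers. We have not determined whether convergence from all initial multipliers is also undecidable, or whether the Newton update admits a similar construction.
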